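# From isometric immersions to isometric embeddings of flat patches

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, to within two dimensions, the worst-case cost of preserving both the metric and the topology of a compact $d$-manifold that immerses isometrically in $\mathbb R^d$. For every $d\ge2$ we construct such a manifold that is diffeomorphic to a ball but has no $C^2$ isometric embedding in $\mathbb R^{2d-2}$. Its metric and its topology can each be realized in $d$ dimensions, while together they require at least $2d-1$. Conversely, every such manifold has a smooth isometric embedding in $\mathbb R^{2d+1}$, arbitrarily close to the given immersion. The same construction turns any smooth isometric immersion of a compact Riemannian $d$-manifold in $\mathbb R^m$ into a smooth isometric embedding in $\mathbb R^{m+d+2}$.

---

Isometric methods for nonlinear dimensionality reduction (NLDR) assume that data lie on an intrinsically flat $d$-manifold $\mathcal M$, and try to unroll it into $\mathbb R^d$ [17, 6, 20]. Brand's geodesic nullspace analysis (GNA) [3] aims to do this exactly when $\mathcal M$ is locally a product of planar quadrics (PPQ). As Brand points out, even a perfect unrolling need not be injective. A corkscrew ramp flattens without stretching, but its turns land on top of one another, so distinct data receive the same coordinates. His paper closes by asking for a characterization of the trade-off between topological and metric constraints.

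One way to meet both constraints is to add dimensions. A single extra coordinate separates the turns of the ordinary ramp, and one might expect a bounded number to suffice whenever $\mathcal M$ is topologically trivial. The results we know of leave a wide gap:

1. The general upper bound for smooth isometric embedding, due to Nash [15] and sharpened by Günther [8], is $d(d+1)/2+\max(2d,\,d+5)$; see [9] for a survey. Linear bounds hold if smoothness is given up. A Riemannian ball has a $C^1$ isometric embedding in $\mathbb R^{d+1}$ [14, 11], and a Euclidean polyhedron has a piecewise linear one in $\mathbb R^{3d}$ [13].

2. The classical obstructions below dimension $2d$ do not concern injectivity. They prevent a closed flat manifold from being immersed at all [18, 4], or a flat ball from being confined to a smaller ball [19]. The work closest to our question is that of Eppstein and Mumford [7], who study when a disk immersed in the plane can be made injective by adding a height function. Their lifts need not preserve the metric.

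This paper narrows the gap from both sides:

1. There is a $d$-dimensional corkscrew ramp, diffeomorphic to a ball, whose $C^2$ isometric embeddings need at least $2d-1$ dimensions (section 2). The obstruction is invisible to approximate isometry, since the same ramp embeds in $\mathbb R^{d+1}$ with arbitrarily small distortion.

2. For any compact manifold immersed isometrically in $\mathbb R^d$, an arbitrarily small smooth bending in $\mathbb R^{2d+1}$ removes all overlaps (section 3). The dimension does not depend on the number of sheets or on how they are joined.

## 1 Preliminaries

Manifolds and maps are smooth ($C^\infty$) unless stated otherwise, and compact manifolds may have boundary. A map is *isometric* if it preserves the Riemannian metric, and hence the lengths of curves. An *embedding* of a compact manifold is an injective immersion.

A *$d$-patch* is a compact connected $d$-manifold $\mathcal M$ together with an immersion $\varphi:\mathcal M\to\mathbb R^d$ and the metric pulled back by $\varphi$. The existence of such an immersion is the geometric hypothesis of the coordination theorem in [3], and $\varphi$ is the parameterization that GNA seeks. We take derivatives in the local coordinates given by $\varphi$, so $f:\mathcal M\to\mathbb R^D$ is isometric exactly when $Df^\top Df=I$.

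We will use a standard *sign test*. Let $g=(g_1,g_2)$ be continuous on a rectangle. Suppose $g_1$ is positive on one side and negative on the opposite side, and $g_2$ has opposite strict signs on the other two sides. Then $g$ winds $\pm1$ times around $0$ along the boundary. Indeed, the straight-line homotopy to an invertible affine map with the same sign pattern never vanishes on the boundary.

## 2 A lower bound via corkscrew ramps

An isometric immersion of codimension at most $d-2$ is affine along certain 2-planes. We build a ramp around an axis so wavy that *every* 2-plane contains a loop that changes floors. A map that is affine along such a loop sends two floors to the same point.

### 2.1 The ramp

Write points of $\mathbb R^d$ as $(x_1,x_2,z)$ with $z\in\mathbb R^{d-2}$, and set

$$A(z)=\sum_{i=1}^{d-2}z_i^{\,2i+1},\qquad B(z)=|z|^2\sin|z|^2,\qquad g=\big(x_1-A(z),\;x_2-B(z)\big).$$

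The *axis* is $\Sigma=g^{-1}(0)$. For $d=2$ it is the origin.

On any line in $z$-space, $A$ is a polynomial of odd degree at least 3. On any circle, it is a trigonometric polynomial of degree at least 3. In both cases the exact degree is $2i+1$, where $i$ is the largest index for which $z_i$ is nonconstant.

**Proposition 1.** *(Axis) For every affine 2-plane $P\subset\mathbb R^d$, the set $P\cap\Sigma$ is countable, and $P\setminus\Sigma$ contains a loop along which $g$ has nonzero winding number.*

*Proof.* We distinguish three cases according to the projection of $P$ to $z$-space.

*The projection is a point.* Then $g|_P$ is a translation of the $(x_1,x_2)$-plane, and both claims are clear.

*The projection is a line.* Parameterize $P$ by $(x_1,x_2)=x^0+su+tw$ and $z=z^0+sv$, where $|w|=1$ and $v\ne0$. In an orthonormal basis $w,w^\perp$ of $\mathbb R^2$, the map $g$ has components $(t+\alpha(s),\,\mu(s))$, where $\alpha$ is analytic and

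$$\mu(s)=\langle w^\perp,x^0+su\rangle-w^\perp_1A(z^0+sv)-w^\perp_2B(z^0+sv).$$

If $w^\perp_1\neq0$, the odd-degree polynomial dominates the other terms, which are $O(s^2)$. If $w^\perp_1=0$, the last term oscillates with amplitude of order $s^2$, exceeding the affine term. In either case the analytic function $\mu$ takes both signs. It therefore has countably many zeros, and each gives one point of $P\cap\Sigma$.

Choose $s_1<s_2$ with $\mu(s_1)\mu(s_2)<0$. In the coordinates $(s,\,t+\alpha(s))$, the sign test applies to $[s_1,s_2]\times[-1,1]$.

*The projection is a plane.* Choose affine coordinates $\xi\in\mathbb R^2$ on $P$ such that $z=z^0+E\xi$, where the columns of $E$ are orthonormal and orthogonal to $z^0$. Then $x_1$ and $x_2$ are affine in $\xi$, and $\rho:=|z|^2=|z^0|^2+|\xi|^2$.

On the line $\xi_2=0$, the polynomial $g_1$ has odd degree, so it has opposite signs on the two far ends of that line. On a large circle centered at $\xi=0$, the function $g_2$ is negative if $\sin\rho=1$ and positive if $\sin\rho=-1$. Take one sufficiently large circle of each kind. The sign test, in polar coordinates, applies to the upper half of the annulus between them.

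For countability, note that $g_1|_P$ is a nonzero polynomial. Its zero set is a finite union of points and open arcs with analytic semialgebraic parameterizations [2, §2.9]. Since $g_2$ is analytic on each arc, it suffices to show that it does not vanish identically there. Suppose that it does.

If $\rho$ is constant on the arc, the arc is part of a circle on which $A=x_1$. This is impossible, because $x_1$ has trigonometric degree at most 1.

Otherwise $\rho$ is a parameter on some subarc, where $\rho\sin\rho=x_2$ is a semialgebraic function of $\rho$. Hence $H(\rho,\rho\sin\rho)=0$ on an interval, for some nonzero polynomial $H$. After dividing $H$ by a power of its second variable, we may assume that $H(\cdot,0)\not\equiv0$. By analyticity the identity holds for all real $\rho$. Thus $H(j\pi,0)=0$ for every integer $j$, a contradiction. □

Let $\mathcal W$ be a copy of $\mathbb R^d$ with coordinates $(\omega,\theta,z)$, and define

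$$\varphi(\omega,\theta,z)=\big(A(z)+e^\omega\cos\theta,\;B(z)+e^\omega\sin\theta,\;z\big).$$

This is a covering map onto $\mathbb R^d\setminus\Sigma$. Along the lift of a loop, $\theta$ changes by $2\pi$ times the winding number of $g$. Each coordinate ball

$$\mathcal M_R=\{\omega^2+\theta^2+|z|^2\le R^2\}$$

is a $d$-patch with immersion $\varphi$.

Let $x\in\mathcal W$ and let $V\subset\mathbb R^d$ be a linear 2-plane. A *witness* for $(x,V)$ is a piecewise smooth path from $x$ to a different point $x'$, whose image under $\varphi$ is a closed loop in $\varphi(x)+V$.

**Proposition 2.** *(Witnesses) For every $R>0$ there is an $R'>R$ such that every pair $(x,V)$ with $x\in\mathcal M_R$ has a witness in the interior of $\mathcal M_{R'}$.*

*Proof.* Put $P=\varphi(x)+V$. By proposition 1, the relatively open set $P\setminus\Sigma$ has countable complement in $P$, so it is connected. It therefore contains a polygonal loop based at $\varphi(x)$ with nonzero winding number. The lift of this loop from $x$ is a witness.

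If $(\tilde x,\tilde V)$ is close to $(x,V)$, a rigid motion close to the identity takes $\varphi(x)$ to $\varphi(\tilde x)$ and $P$ to $\varphi(\tilde x)+\tilde V$. The moved loop still avoids $\Sigma$ and has the same winding number. Its lift from $\tilde x$ is uniformly close to the original lift. Thus all pairs in a neighborhood of $(x,V)$ have witnesses in one compact set. The pairs with $x\in\mathcal M_R$ form a compact space, so finitely many such neighborhoods suffice. □

### 2.2 Rulings

The next proposition is classical. Part (a) goes back to Chern and Kuiper [4], and part (b) is the completeness of the relative nullity leaves; see Hartman [10]. We include a proof because we need both parts for $C^2$ maps on incomplete manifolds.

**Proposition 3.** *(Rulings) Let $U\subset\mathcal W$ be open and let $f:U\to\mathbb R^D$ be a $C^2$ isometric immersion. Put $u=Df$, and let $r(x)$ be the rank of the linear map $Du(x):\mathbb R^d\to\mathbb R^{D\times d}$.*

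*(a) At every point, $r(x)\le D-d$.*

*(b) Suppose $r$ attains its maximum over $U$ at $x_0$, and let $Z=\ker Du(x_0)$. Then $u$ is constant along every path in $U$ that starts at $x_0$ and whose $\varphi$-image lies in $\varphi(x_0)+Z$.*

*Proof.* (a) Differentiating $\langle f_i,f_j\rangle=\delta_{ij}$ and permuting indices gives $\langle f_{ij},f_k\rangle=0$. So $\beta=D^2f(x)$ takes values in the normal space, which has dimension $D-d$. Moreover,

$$\langle f_{ij},f_{kl}\rangle-\langle f_{il},f_{kj}\rangle=\partial_l\langle f_{ij},f_k\rangle-\partial_j\langle f_{il},f_k\rangle=0.$$

For $C^2$ maps the first equality holds in the sense of distributions, by mollification. Thus $\langle\beta(a,b),\beta(c,e)\rangle$ is symmetric in all four arguments.

Choose $a$ so that $\beta(a,\cdot)$ has maximal rank, and let $c$ be in its kernel. Fix any $b$. For small $t\neq0$, the map $\beta(a+tb,\cdot)$ has the same rank, and its image contains $\beta(a+tb,c)/t=\beta(b,c)$. Letting $t\to0$ shows that $\beta(b,c)$ lies in the image of $\beta(a,\cdot)$. It is also orthogonal to that image, since

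$$\langle\beta(b,c),\beta(a,e)\rangle=\langle\beta(a,c),\beta(b,e)\rangle=0.$$

Hence $\beta(\cdot,c)=0$. So $\ker Du(x)$ contains $\ker\beta(a,\cdot)$, which has codimension at most $D-d$.

(b) Write $r=r(x_0)$. The cases $r=0$ and $r=d$ are immediate, so assume $0<r<d$. Let $O$ be the open set on which the rank equals $r$.

Near a point of $O$, identify points with their $\varphi$-coordinates $x$. The rank theorem gives $C^1$ coordinates $(s,t)\in\mathbb R^r\times\mathbb R^{d-r}$ in which $u=u(s)$. The $C^1$ function $c=f-ux$ has differential $-(du)x$. It therefore depends only on $s$, and

$$\partial c/\partial s_i=-(\partial u/\partial s_i)\,x,\qquad i=1,\dots,r.$$

For fixed $s$, these equations confine $x$ to an affine subspace whose direction is the common kernel of the matrices $\partial u/\partial s_i$. By symmetry of $D^2f$, that kernel is $\ker Du$, of dimension $d-r$. Each local level set of $s$ is therefore an open piece of an affine subspace parallel to $\ker Du$.

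Consequently, on a straight segment contained in $O$, the set of points where its direction belongs to $\ker Du$ is open. That set is also closed. If it is nonempty, $u$ is constant on the segment.

Next let $\gamma:[0,1]\to U$ be a straight segment with $\gamma([0,1))\subset O$ and direction in $\ker Du(\gamma(0))$. We claim that $\gamma(1)\in O$. Center the coordinates $(s,t)$ at $\gamma(0)$, and write $x(s,t)$ for their inverse. For a small $\tau_0>0$ we have $\gamma(\tau_0)=x(0,t_0)$ for some $t_0$. Let $\gamma_s$ be the straight segment starting at $x(s,0)$ with velocity

$$\big(x(s,t_0)-x(s,0)\big)/\tau_0\;\in\;\ker Du(x(s,0)).$$

For small $s$, these segments exist on $[0,1]$ and are $C^1$ in $s$, and $\gamma_0=\gamma$. Fix $\tau<1$. For $s$ near $0$, we have $\gamma_s([0,\tau])\subset O$, and so $u(\gamma_s(\tau))=u(s)$. Differentiation at $s=0$ gives

$$Du(\gamma(\tau))\,J(\tau)=\frac{\partial u}{\partial s}(0),\qquad J(\tau)=\partial_s\gamma_s(\tau)\big|_{s=0}.$$

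The matrix $J$ is affine in $\tau$, so the identity persists at $\tau=1$. Its right side has rank $r$, which proves the claim.

Finally, let $\mathcal L$ be the component of $x_0$ in $U\cap\varphi^{-1}(\varphi(x_0)+Z)$. Let $\mathcal L'$ be the subset where $\ker Du=Z$. It is nonempty, and it is open in $\mathcal L$ by the description of the level sets. A segment in $\mathcal L$ starting in $\mathcal L'$ cannot have a first point outside $\mathcal L'$. Such a point would lie in $O$ by the claim, and its kernel would contain $Z$ by continuity, hence equal $Z$. Since $\mathcal L$ is connected by polygonal paths, $\mathcal L'=\mathcal L$. Thus $u$ is constant on $\mathcal L$. □

### 2.3 The lower bound

Proposition 3 supplies long rulings only through points of maximal rank, and those points might lie near the boundary, where there is no room for a witness. Nesting $d$ balls removes this difficulty.

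**Theorem 1.** *(Ramp) For every $d\geq2$ there is a $d$-patch $\mathcal M$, diffeomorphic to a closed ball, such that no $C^2$ isometric immersion $\mathcal M\to\mathbb R^{2d-2}$ is injective. For every $\varepsilon>0$, the same patch has a smooth embedding in $\mathbb R^{d+1}$ that multiplies the length of each curve by a factor in $[1,1+\varepsilon]$.*

*Proof.* Put $R_0=1$, and obtain $R_{i+1}$ from $R_i$ by proposition 2. Let $U_i$ be the interior of $\mathcal M_{R_i}$, and take $\mathcal M=\mathcal M_{R_{d-1}}$.

Let $f:\mathcal M\to\mathbb R^{2d-2}$ be a $C^2$ isometric immersion, with $u=Df$. Let $r_i$ be the largest rank of $Du$ on $U_i$. By proposition 3(a),

$$0\le r_0\le r_1\le\dots\le r_{d-1}\le d-2.$$

Hence $r_i=r_{i+1}$ for some $i$. Choose a point $x\in U_i$ of rank $r_i$. The kernel of $Du(x)$ contains a 2-plane $V$, and $(x,V)$ has a witness in $U_{i+1}$, ending at some $x'\ne x$.

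The rank at $x$ is also maximal over $U_{i+1}$. By proposition 3(b), $Df$ is constant along the witness. Integrating along it gives

$$f(x')-f(x)=Df(x)\,\big(\varphi(x')-\varphi(x)\big)=0.$$

For the last assertion, $(\varphi,\kappa\theta)$ is an embedding for every $\kappa>0$. It adds $\kappa^2d\theta^2$ to the metric, and $d\theta$ is bounded on $\mathcal M$. Take $\kappa$ small. □

Distortion can therefore tend to zero in low dimension, but only if the embeddings degenerate.

**Corollary 1.** *(Degeneration) Let $\mathcal M$ be the patch of theorem 1. For every $C>0$ there is an $\varepsilon>0$ with the following property. If $f:\mathcal M\to\mathbb R^{2d-2}$ satisfies $\|f\|_{C^3}\le C$ and $|f(x)-f(x')|\ge\operatorname{dist}_{\mathcal M}(x,x')/C$ for all $x,x'$, then $\sup\|Df^\top Df-I\|\ge\varepsilon$.*

*Proof.* Otherwise the Arzelà–Ascoli theorem gives a sequence of such maps converging in $C^2$ to an isometric immersion. The distance inequality passes to the limit and makes it injective, contrary to theorem 1. □

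## 3 An upper bound via bending caps

To separate overlapping sheets, we want to bend each sheet independently over small regions while keeping the metric exact. We obtain these regions by slicing small caps off a ball, one after another, and curling each cap as it is cut. One extra coordinate holds the curled material clear of later cuts. The other extra coordinates provide directions in which to curl, and disjoint caps can share a direction.

### 3.1 Colored caps

Let $Q\subset\mathbb R^n$ be a closed ball, with $n\ge1$. A list of affine functions $a_1,\dots,a_K$ defines *remainders* $Q_k$ and *caps* $C_k$ by

$$Q_0=Q,\qquad Q_k=Q_{k-1}\cap\{a_k\le0\},\qquad C_k=Q_{k-1}\cap\{a_k\ge0\}.$$

Covers by $n+1$ families of small disjoint sets are standard in dimension theory [16]. We need such a cover whose members are successive caps.

**Proposition 4.** *(Peeling) For every $\delta>0$ there is a list of affine functions such that $Q_K=\emptyset$, every cap is nonempty and has diameter at most $\delta$, and the caps can be assigned colors in $\{0,\dots,n\}$ so that any two caps of the same color are disjoint.*

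*Proof.* Identify $\mathbb R^{n-1}$ with the space of $n$-vectors whose entries sum to zero, and let $\Pi$ be the orthogonal projection onto it. For a scale $\sigma>0$, let $\Lambda=\sigma\Pi(\mathbb Z^n)$. This is a scaled copy of the lattice $A_{n-1}^*$ [5], and every point of $\mathbb R^{n-1}$ is within $\sigma\sqrt n/2$ of it. Assign to $\sigma\Pi(v)$ the *class* $\sum_i v_i \bmod n$, which is well defined. When $n=1$ there is one point and one class.

For distinct $c,c'\in\Lambda$ of the same class and any $\bar y\in\mathbb R^{n-1}$, we claim that

$$\max\big(|\bar y-c|^2,|\bar y-c'|^2\big)\ge\operatorname{dist}(\bar y,\Lambda)^2+\sigma^2/n.\tag{1}$$

By scaling, assume $\sigma=1$. Then $v=c'-c$ is a nonzero integer vector with sum zero. Let $S=\{i:v_i>0\}$ and $b=\Pi(\mathbf 1_S)\in\Lambda$. We have $\langle b,v\rangle\ge|S|$ and $|b|^2=|S|-|S|^2/n$, so $\langle b,v-b\rangle\ge1/n$. Now (1) follows from the identity

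$$|\bar y-c|^2+|\bar y-c'|^2=|\bar y-(c+b)|^2+|\bar y-(c'-b)|^2+2\langle b,v-b\rangle .$$

Write points of $Q$ as $y=(\bar y,y_n)\in\mathbb R^{n-1}\times\mathbb R$. Put

$$\zeta(y)=y_n-|\bar y|^2+\zeta_0,\qquad \psi(y)=\zeta(y)+\operatorname{dist}(\bar y,\Lambda)^2,\qquad \tau=\frac{\sigma^2}{2n^2},$$

where the constant $\zeta_0$ makes $\zeta\ge0$ on $Q$. Let $\Lambda_Q$ be the finite set of lattice points that are nearest to $\bar y$ for some $y\in Q$.

We cut in rounds $i=0,1,\dots,I$. Round $i$ uses, in any order, the functions

$$a_{i,c}(y)=i\tau-\zeta(y)-|\bar y-c|^2,\qquad c\in\Lambda_Q\text{ of class } i\bmod n.$$

These are affine because the terms $|\bar y|^2$ cancel. The caps of round $i$ receive the color $i\bmod(n+1)$.

A point $y$ that remains at the start of round $i$ satisfies $\psi(y)\ge(i-n)\tau$. For $i<n$ this is trivial. For $i\ge n$, a lattice point $c$ nearest to $\bar y$ was used in one of the preceding $n$ rounds, say round $l$, and $a_{l,c}(y)\le0$ says that $\psi(y)\ge l\tau$. Since $\psi$ is bounded on $Q$, nothing remains once $I$ is large.

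It also follows that every point of the cap cut by $a_{i,c}$ satisfies

$$(i-n)\tau\le\psi(y)\le\zeta(y)+|\bar y-c|^2\le i\tau.\tag{2}$$

Different rounds of the same color are at least $n+1$ apart, so by (2) their caps have disjoint ranges of $\psi$. Within one round, (2) gives

$$|\bar y-c|^2\le\operatorname{dist}(\bar y,\Lambda)^2+\sigma^2/(2n).$$

By (1), no point belongs to two caps of that round.

Finally, on each cap $\bar y$ varies by $O(\sigma)$ and $\zeta$ varies by $O(\sigma^2)$. Hence $y_n$ varies by $O(\sigma)$, with constants depending only on $n$ and $Q$. Take $\sigma$ small, and discard the cuts whose caps are empty. □

### 3.2 Labeled bendings

Fix caps as in proposition 4. Choose $0<\eta\le\delta$ such that any two caps of the same color are more than $3\eta$ apart, and put

$$N_k=\{y\in Q:\operatorname{dist}(y,C_k)<\eta\}.$$

**Proposition 5.** *(Labels) For any positive integers $L$ and $\ell$, there are smooth isometric immersions*

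$$\Phi_\lambda:Q\to\mathbb R^{2n+2},\qquad\lambda\in\{1,\dots,L\}^K,$$

*all as close as desired to $y\mapsto(y,0)$ in $C^\ell$, with the following properties.*

*(a) The value $\Phi_\lambda(y)$ depends on $\lambda$ only through those $\lambda_k$ for which $y\in N_k$.*

*(b) If $\Phi_\lambda(y)=\Phi_\mu(y')$, then $y=y'$, and $\lambda_k=\mu_k$ for some $k$ with $y\in C_k$.*

*Proof.* Use coordinates $(Y,h,w)\in\mathbb R^n\times\mathbb R\times\mathbb R^{n+1}$. There is one coordinate $w_j$, with unit vector $e_j$, for each color $j$. Starting from $\Phi^0_\lambda(y)=(y,0,0)$, we construct smooth isometric immersions $\Phi^k_\lambda$ that satisfy four invariants:

1. $|\Phi^k_\lambda(y)-(y,0,0)|<\eta/2$ everywhere.
2. $\Phi^k_\lambda(y)$ depends only on the labels $\lambda_l$ with $l\le k$ and $y\in N_l$.
3. On $Q_k$ we have $\Phi^k_\lambda(y)=(y,0,0)$. On $Q\setminus Q_k$ the $h$-coordinate is positive.
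4. The $w_j$-coordinate vanishes outside the sets $N_l$ with $l\le k$ and color $j$.

These hold for $k=0$. Assume that they hold at stage $k-1$, and let $j$ be the color of $C_k$.

*Choosing the cut.* For $\epsilon>0$ define an affine function on $\mathbb R^{2n+2}$ by

$$s=\frac{\epsilon\,a_k(Y)-h}{\nu},\qquad \nu=\sqrt{1+\epsilon^2|\nabla a_k|^2}.$$

Its gradient is a unit vector orthogonal to all the $w$-axes, with $h$-component $-1/\nu$. We claim that, for small $\epsilon$ and every $\lambda$,

$$s\big(\Phi^{k-1}_\lambda(y)\big)<0\quad\text{for all }y\in Q\setminus N_k.\tag{3}$$

At points whose image has $a_k(Y)<0$, this follows from $h\ge0$. The other points of $Q\setminus N_k$ form a compact set $T_\lambda$. It misses $Q_{k-1}$, because a common point would have $Y=y$ and so belong to $C_k\subset N_k$. By invariant 3, $h$ has a positive lower bound on the image of $T_\lambda$. There are finitely many $\lambda$, so one small $\epsilon$ gives (3) for all of them. Fix it.

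*Bending.* Let $\chi(t)=e^{-1/t}$ for $t>0$, and $\chi(t)=0$ otherwise. For $\kappa>0$ and $i\in\{1,\dots,L\}$, let $\gamma_i=(\alpha_i,\beta_i)$ parameterize the graph of $\kappa i\chi$ by arc length, from left to right, with $\gamma_i(0)=0$. These plane curves have the following properties:

- For $s\le0$, $\gamma_i(s)=(s,0)$. For $s>0$, $0<\alpha_i(s)<s$.
- If $s>0$ and $\gamma_i(s)=\gamma_{i'}(s')$, then $i=i'$ and $s=s'$.
- As $\kappa\to0$, each $\gamma_i$ converges to $s\mapsto(s,0)$ with all derivatives on compact sets.

Define

$$\Phi^k_\lambda(y)=\Phi^{k-1}_\lambda(y)+\big(\alpha_{\lambda_k}(s)-s\big)\nabla s+\beta_{\lambda_k}(s)\,e_j,\qquad s=s\big(\Phi^{k-1}_\lambda(y)\big).\tag{4}$$

This map is smooth. On $N_k$ the previous $w_j$-coordinate vanishes, by invariant 4 and the separation of caps. There (4) replaces the pair of orthonormal coordinates $(s,w_j)=(s,0)$ by the unit-speed curve $\gamma_{\lambda_k}(s)$, and leaves the orthogonal coordinates alone. It therefore preserves the metric on $N_k$. On the open set where $s<0$, it changes nothing. By (3) these two open sets cover $Q$, so $\Phi^k_\lambda$ is isometric.

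Taking $\kappa$ small makes the change as small as desired in $C^\ell$ and preserves invariant 1. Invariants 2 and 4 follow from (3). On $Q_{k-1}$ we have $s=\epsilon a_k(y)/\nu$, so points of $Q_k$ do not move. The $h$-coordinate changes by $(s-\alpha_{\lambda_k}(s))/\nu$, which is nonnegative everywhere and positive on $Q_{k-1}\setminus Q_k$. This proves invariant 3.

Set $\Phi_\lambda=\Phi_\lambda^K$. Property (a) is invariant 2.

*Undoing the bends.* Suppose that $\Phi^k_\lambda(y)=\Phi^k_\mu(y')$. By invariant 1, $|y-y'|<\eta$. Let $s$ and $s'$ be the values of the $k$th cutting function at $\Phi^{k-1}_\lambda(y)$ and $\Phi^{k-1}_\mu(y')$. If both are nonpositive, neither point moved, and the equality already held at stage $k-1$.

Otherwise, say $s>0$. Then $y\in N_k$ by (3), so both $y$ and $y'$ are within $2\eta$ of $C_k$. Neither belongs to any other $N_l$ of color $j$. Both therefore had $w_j=0$ at stage $k-1$. Comparing the $(s,w_j)$-coordinates at stage $k$ gives

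$$\gamma_{\lambda_k}(s)=\gamma_{\mu_k}(s').$$

Hence $\lambda_k=\mu_k$ and $s=s'$. The two points received the same displacement in (4), so again the equality held at stage $k-1$.

An equality at stage $K$ thus descends to stage $0$, where it gives $y=y'$. Since $Q_K=\emptyset$, there is a $k$ with $y\in Q_{k-1}\setminus Q_k\subset C_k$. At that step $s>0$, and so $\lambda_k=\mu_k$. This proves (b). □

### 3.3 Separating the sheets

We now give different labels to the different sheets lying over each cap.

**Proposition 6.** *(Separation) Let $\mathcal M$ be a compact Riemannian manifold, and let $f=(p,q):\mathcal M\to\mathbb R^n\times\mathbb R^{m-n}$ be a smooth isometric immersion, with $n\ge1$. Suppose $f$ is injective on each connected component of each fiber of $p$. Then $(f,0)$ is a $C^\infty$ limit of smooth isometric embeddings in $\mathbb R^{m+n+2}$.*

*Proof.* There is a $\delta>0$ such that $f$ is injective on every connected set $S\subset\mathcal M$ with $\operatorname{diam}p(S)\le5\delta$. Otherwise we could find connected sets $S_i$ with $\operatorname{diam}p(S_i)\to0$, each containing two distinct points with the same image under $f$. The distances between these pairs are bounded away from zero, because $f$ is locally injective and $\mathcal M$ is compact. A subsequence of the closures $\overline{S_i}$ converges in the Hausdorff metric to a connected subset of one fiber of $p$. That subset contains two distinct points with the same image, a contradiction.

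Choose a closed ball $Q$ containing $p(\mathcal M)$ in its interior. Take caps for this $\delta$, and choose $\eta$ as in section 3.2. Put

$$E_k=\{x:\operatorname{dist}(p(x),C_k)\le\eta\},\qquad O_k=\{x:\operatorname{dist}(p(x),C_k)<2\eta\}.$$

Since $\operatorname{diam}p(O_k)\le\delta+4\eta\le5\delta$, the map $f$ is injective on each component of $O_k$. These components are open, so only finitely many meet the compact set $E_k$. Give those components distinct numbers in $\{1,\dots,L\}$, with $L$ large enough for every $k$.

For $x\in E_k$, let $\lambda_k(x)$ be the number of its component. Elsewhere set $\lambda_k(x)=1$. Using proposition 5, define

$$F(x)=\big(\Phi_{\lambda(x)}(p(x)),\;q(x)\big)\in\mathbb R^{2n+2}\times\mathbb R^{m-n}.$$

Near any point $x_0$, this map agrees with $(\Phi_{\lambda(x_0)}\circ p,\;q)$. To see this, fix $k$. If $x_0\notin E_k$, nearby points project outside $N_k$, so their $k$th labels are irrelevant by proposition 5(a). If $x_0\in E_k$, every nearby point projecting into $N_k$ lies in the same component of $O_k$ as $x_0$ and has the same label.

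It follows that $F$ is smooth and isometric. After reordering coordinates, it can be made arbitrarily close to $(f,0)$ in any prescribed $C^\ell$ norm.

Suppose that $F(x)=F(x')$. By proposition 5(b), $f(x)=f(x')$, and for some $k$ the two points lie in $E_k$ and carry the same label. They therefore lie in one component of $O_k$, on which $f$ is injective. Hence $x=x'$. □

**Theorem 2.** *(Embedding)*

*(a) For every $d$-patch $(\mathcal M,\varphi)$ with $d\ge2$, the map $(\varphi,0)$ is a $C^\infty$ limit of smooth isometric embeddings $\mathcal M\to\mathbb R^{2d+1}$.*

*(b) For every smooth isometric immersion $f$ of a compact Riemannian $d$-manifold in $\mathbb R^m$, with $d\ge1$, the map $(f,0)$ is a $C^\infty$ limit of smooth isometric embeddings in $\mathbb R^{m+d+2}$.*

*Proof.* In both parts, extend the given immersion to a slightly larger manifold without boundary.

(a) Let $p$ consist of the first $d-1$ coordinates of $\varphi$. In the larger manifold, each fiber of $p$ is a 1-manifold that $\varphi$ maps into a line by a local diffeomorphism. Such a map is injective on every component. Proposition 6 applies with $m=d$ and $n=d-1$.

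(b) We use two standard results of singularity theory.

- For a smooth submanifold of $\mathbb R^m$, the restriction of almost every linear map $\mathbb R^m\to\mathbb R^d$ has jets transverse to all Thom–Boardman strata (Mather [12]).
- If a map between $d$-manifolds has this transversality property, its Thom–Boardman sets partition the source into finitely many submanifolds, on each of which the map is an immersion (Boardman [1]).

Cover the compact manifold by finitely many open sets on which the extension of $f$ is an embedding, and apply these results to each. We obtain a surjective linear map $T:\mathbb R^m\to\mathbb R^d$ such that every fiber of $T\circ f$ is countable. The connected components of these fibers are points.

Let $p$ be $f$ followed by orthogonal projection onto $(\ker T)^\perp$. It has the same fibers as $T\circ f$, so proposition 6 applies with $n=d$. □

**Corollary 2.** *(Trade-off) For $d\ge2$, let $D(d)$ be the least dimension in which every $d$-patch has a smooth isometric embedding. Then*

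$$2d-1\le D(d)\le2d+1.$$

*The same bounds hold if the patches are required to be diffeomorphic to balls, if $C^2$ embeddings are allowed, or both.*

*Proof.* Combine theorems 1 and 2(a). □

## 4 Examples

*Solid ramps.* For $d=3$, the axis of section 2 is the space curve $z\mapsto(z^3,\,z^2\sin z^2,\,z)$. The resulting solid ramp has both a smooth embedding and an isometric immersion in $\mathbb R^3$. It has embeddings of arbitrarily small distortion in $\mathbb R^4$, no $C^2$ isometric embedding there, and a smooth isometric embedding in $\mathbb R^7$. For $d=100$, the least dimension for the ramp is 199, 200 or 201, whereas the general bound of [8] is 5250.

*Products of planar quadrics.* The PPQ model of [3] cannot separate any sheets, whatever the ambient dimension. A locally PPQ isometric immersion $f$ of a patch is analytic in the coordinates $\varphi$. Near an interior point it equals $\Psi\circ\varphi$, where $\Psi$ is, up to rigid motions, a product of arc-length parameterizations of lines and smooth conics. Such a $\Psi$ is analytic on all of $\mathbb R^d$. Analytic continuation gives $f=\Psi\circ\varphi$ throughout the patch, so $f$ retains every overlap of $\varphi$.

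*Covering spaces.* Let $\mathcal N$ be a compact $d$-dimensional submanifold of $\mathbb R^m$, not necessarily flat. Any finite Riemannian cover of $\mathcal N$ immerses isometrically in $\mathbb R^m$, with all of its sheets superposed. By theorem 2(b), it embeds isometrically in $\mathbb R^{m+d+2}$, however many sheets it has.

## 5 Discussion

For compact manifolds that can be unrolled in their own dimension, preserving the topology as well as the metric roughly doubles the number of coordinates in the worst case. The lower bound applies to any NLDR method whose output extends to an injective $C^2$ isometric map of the manifold, regardless of sample size or computational effort. The regularity assumption matters, since the Nash–Kuiper theorem [14, 11] gives the ramp a $C^1$ isometric embedding in $\mathbb R^{d+1}$.

Nash's usual passage from immersions to embeddings [15] appends a small Whitney embedding to an isometric immersion of a different, slightly smaller metric. It therefore cannot exploit the fact that the original metric immerses in an unusually low dimension. Theorem 2 uses only the given immersion, which is why the bound for patches is linear.

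Three questions remain open here. We have not determined which of $2d-1$, $2d$ and $2d+1$ equals $D(d)$. The upper bound is an existence result: successive bends may become extremely small, and we give no estimate of the resulting gap between sheets, which would be needed for noisy data. Finally, flat manifolds such as lampshades and Möbius strips have no isometric immersion in $\mathbb R^d$. For compact manifolds of that kind, theorem 2(b) shows that embedding costs at most $d+2$ dimensions more than immersion, but it does not bound the immersion dimension itself.
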